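# 0-Step Capturability of the 3D Variable-Height Inverted Pendulum Is NP-Hard When Many Contacts Tilt Past the Friction Angle

Claude

*Autonomous unpublished manuscript*

*Abstract* — With sufficient friction, the 3D Variable-Height Inverted Pendulum (VHIP) can recover from a push exactly when its ballistic trajectory passes over the support polygon. This work shows where tests of that kind stop being possible. We consider an arbitrary number of point contacts on a horizontal plane, each with its own normal and a common friction coefficient μ ∈ (0,1). Angular momentum is constant, and there are no force or leg-length limits. The ballistic test remains exact while every normal is tilted by less than the friction angle. We prove that if tilts may exceed this angle by any fixed amount, however small, deciding 0-step capturability is NP-hard. We also construct 3n+2 such contacts for which the recoverable pushes on a line segment form at least 2ⁿ connected components. Hardness persists for a point-foot robot with prescribed footholds and timing, provided that it may unload its foot. The constructions use exponentially fine geometry.

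## I. Introduction

A robot that has been pushed must decide whether its current contacts are enough to stop it. This question is known as 0-step capturability. For a Center of Mass (CoM) at constant height, the Capture Point answers it [1].

Koolen et al. [2] allowed height variations and obtained the exact capture region of the 2D VHIP. García, Griffin and Pratt [3] extended that result to 3D with a variable Center of Pressure (CoP): a state is capturable exactly when part of the contact surface lies under its ballistic trajectory, and a fixed CoP then suffices. They assume sufficient friction, and they single out friction with several contacts as a much harder case.

Other analyses of the VHIP also leave friction aside. Caron et al. [4] characterize the inputs that achieve capture through a boundedness condition. Liu et al. [5] give inner and outer approximations of the capture region under stiffness limits.

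With several frictional contacts, static equilibrium is a convex problem [6], but the dynamic constraints are bilinear in the CoM position and acceleration [7]. Del Prete et al. [8] obtain a fast capturability test by assuming that the CoM decelerates along a straight line. These works do not say whether an efficient exact test can exist.

The closest lower bounds that we know concern other problems. Canny and Reif [9] proved that finding shortest paths among 3D obstacles is NP-hard, and we borrow their idea of recording exponentially many routes in one real coordinate. Baraff [10] proved hardness of computing consistent frictional forces in systems of many bodies. In the present problem there is one point mass and no obstacle other than the ground. All contacts are permanently available, and at each position the admissible forces form a convex cone. The discrete choices therefore have to come from the balance of moments.

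The contributions of this paper, for point contacts on a horizontal plane with μ ∈ (0,1) and no force or leg-length limits, are the following:

- We prove that 0-step capturability is NP-hard, with the contacts part of the input, as soon as normals may tilt past the friction angle (Theorem 1). Below that angle the test of [3] is still exact, so the threshold is sharp.
- We construct capture regions that meet a line segment in exponentially many components (Theorem 2). This bounds the size of exact descriptions from below, with no complexity assumption.
- We extend the hardness to a point-foot robot with given footholds and step times, when flight is allowed (Corollary 2).

Section II presents the model. Section III treats tilts below the friction angle, and Section IV proves the lower bounds. Section V discusses their limits.

## II. 3D VHIP Model with Frictional Contacts

### A. Dynamical model

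For unit mass and constant angular momentum, the centroidal dynamics are

$$\ddot r=\sum_{j=0}^{N} f_j+\mathbf g,\qquad f_j\in K_j, \tag{1}$$

$$\sum_{j=0}^{N}(r-p_j)\times f_j=0. \tag{2}$$

Where:

- $r=(x,y,z)$ is the CoM position, and $\mathbf g=(0,0,-g)$;
- $p_j=(x_j,y_j,0)$ is a contact point, with normal $\mathbf n_j$ (not necessarily of unit length);
- $\varphi=\arctan\mu$ is the friction angle, with $0<\mu<1$;
- $K_j$ is the closed circular cone with axis $\mathbf n_j$ and half-angle $\varphi$.

The *tilt* of a contact is the angle between its normal and the upward vertical. One can picture small inclined stones on a floor. The Contact Surface $CS$ is the convex hull of the $p_j$.

A motion is *admissible* if the forces are locally integrable, (1) and (2) hold almost everywhere, and $z>0$ at all times. A state is *0-step capturable* if some admissible motion from it has $\dot r\to0$ and $r$ converging to a point of positive height. Every recovery that we construct uses bounded, piecewise continuous forces.

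### B. Center of Pressure and yaw balance

In all cones used below, nonzero forces point upward. We can therefore write a nonzero system of forces as

$$f_j=\lambda\theta_j\,(c_j,b_j,1),\qquad \lambda>0,\quad \theta_j\ge0,\quad \textstyle\sum_j\theta_j=1,$$

with $(c_j,b_j,1)\in K_j$. Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ denote mean, variance and covariance over $j$ with weights $\theta_j$. The CoP is $r_P=\langle p_j\rangle$. The net force is $\lambda(c,b,1)$, with $c=\langle c_j\rangle$ and $b=\langle b_j\rangle$.

The horizontal components of (2) give

$$x=x_P+zc,\qquad y=y_P+zb. \tag{3}$$

Inserting (3) into the vertical component gives the yaw balance

$$\operatorname{Cov}(x_j,b_j)=\operatorname{Cov}(y_j,c_j). \tag{4}$$

By (3), every admissible motion obeys the VHIP equation of [3]:

$$\ddot r=u\,(r-r_P)+\mathbf g,\qquad u=\lambda/z\ge0,\quad r_P\in CS. \tag{5}$$

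In flight we set $\lambda=0$.

## III. Tilts Below the Friction Angle

This section locates the easy side of the threshold. It is a modest extension of Lemma 3 of [3]. Necessity uses the boundedness condition of [4], and sufficiency uses the virtual time of [3].

**Lemma 1**: *If every tilt is less than $\varphi$, a state with $z>0$ is 0-step capturable if and only if, for some $\tau>0$,*

$$r_{xy}+\tau\dot r_{xy}\in CS,\qquad z+\tau\dot z-\tfrac g2\tau^2>0. \tag{6}$$

*Proof:* Consider a capturing motion starting at $t=0$. Let $\chi_1$ solve $\ddot\chi_1=u\chi_1$ with $\chi_1(0)=\dot\chi_1(0)=1$. Let $\chi$ be the multiple of $\chi_1\int_t^\infty\chi_1^{-2}$ with $\chi(0)=1$. This is a positive solution of the same equation, and it is nonincreasing because $\dot\chi_1$ is nondecreasing. By convexity $\dot\chi\to0$, so $\int_0^\infty u\chi=-\dot\chi(0)$.

Since $\int_0^t uz=gt+\dot z(t)-\dot z(0)$ and $z$ is bounded, $\int_0^\infty u=\infty$. Hence $\chi\to0$ and $\tau:=-1/\dot\chi(0)>0$. Integrating $\frac{d}{dt}(\chi\dot r-\dot\chi r)=\chi(\mathbf g-ur_P)$ gives

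$$r(0)+\tau\dot r(0)=\tau\int_0^\infty u\chi\,r_P\,dt-\tau\,\mathbf g\int_0^\infty\chi\,dt.$$

The first term on the right is an average of points of $CS$. Also $\chi\ge1-t/\tau$ and $\chi>0$, so $\int_0^\infty\chi>\tau/2$. This proves (6).

Conversely, put the origin at the point of $CS$ given by (6). Let $K$ be a narrow circular cone about the vertical, contained in every $K_j$. Any force in $K$ applied at the origin can be shared among the contacts with barycentric weights.

Fall freely until time $\tau-T$, with $T>0$ small. Then $r\in K$, and $\xi=r+T\dot r$ satisfies $\xi_{xy}=0$ and $\xi_z>gT^2$. From now on fix $r_P=0$ and let $\dot T=-1+T^2u$. Then $\dot\xi=uT\xi+T\mathbf g$, so $\xi_{xy}$ remains zero.

First apply $u=2/T^2$. This gives $\dot T=1$ and $\frac{d}{dt}(\xi_z/T^2)=-g/T$, so $\xi_z=gT^2$ is reached in finite time. Then apply $u=1/T^2$, which keeps $T$ and $\xi$ constant. Throughout, $\dot r=(\xi-r)/T$ with $\xi$ on the positive vertical axis. Thus $r$ stays in $K$ with $z>0$, the force $ur$ is admissible, and $r$ comes to rest at $\xi$. □

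Condition (6) can be checked in polynomial time. For fixed $r$ and $\dot z$, the capturable horizontal velocities form the convex set $\{\omega(p-r_{xy}):p\in CS,\ \omega>1/\tau_{crit}\}$, where $\tau_{crit}$ is the time of free fall to the ground.

## IV. Tilts Beyond the Friction Angle

Fix rational numbers $\mu\in(0,1)$, $g>0$ and $\varepsilon>0$.

**Theorem 1**: *Given finitely many rational contact points in the plane $z=0$, rational normals with tilts at most $\varphi+\varepsilon$, and a rational initial state with horizontal velocity, it is NP-hard to decide 0-step capturability under (1)–(2).*

**Theorem 2**: *For every $n\ge1$ there are $3n+2$ such contacts, a CoM position, and a line segment of horizontal velocities whose capturable subset has at least $2^n$ connected components.*

The construction gives the robot barely enough momentum to reach the one contact on which it can rest. By (4), sharing the load among the other contacts wastes some of that momentum. The robot is therefore forced to hop on essentially one contact at a time, and its height records a subset sum determined by its route.

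### A. Contacts and initial state

Scaling all lengths, we assume $g=6$. Let $w_1,\dots,w_n>0$ be rational with $\sum_i w_i\le1/10$, and write $w(I)=\sum_{i\in I}w_i$. For a small rational $\eta>0$, set

$$N=3n+1,\quad R=2N^3,\quad t_j=j-N,\quad \delta=\eta^4,\quad \kappa=\tfrac12\cos2\varphi,\quad \gamma=\kappa\delta/5.$$

The number $\kappa=\frac{1-\mu^2}{2(1+\mu^2)}$ is rational and positive.

We write $a\lesssim b$, or $a=O(b)$, when $|a|\le N^Cb$ for an absolute constant $C$. In particular, $C$ does not depend on $\eta$, the weights, the push or the motion. We call $\eta$ *small* if $\eta\le N^{-C}$ for a sufficiently large absolute $C$, and $\delta\le\min(\varphi,\varepsilon)/(N+1)$. This is assumed throughout.

We use the working coordinates $(X,Y,z)$, where

$$X=x/\gamma^4+z,\qquad Y=y/\gamma. \tag{7}$$

An invertible linear map preserves (2), so (3) and (4) hold in these coordinates too. Gravity becomes $(-6,0,-6)$, and the vertical direction becomes $(1,0,1)$.

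Define

$$q_0=q_{3i}=3,\quad q_{3i-2}=1-\tfrac23w_i,\quad q_{3i-1}=5\quad(1\le i\le n),\qquad q_N=0.$$

The contact points $p_j=(X_j,Y_j,0)$ are

$$X_j=-3t_j^2\ \ (j<N),\qquad X_N=-\delta,\qquad Y_j=t_j^3-2N^2t_j-q_j. \tag{8}$$

They satisfy

$$-R\le X_j\le0,\qquad X_{j+1}-X_j\ge2,\qquad Y_N=0,\qquad 1\le Y_j\le R\ \ (j<N). \tag{9}$$

Let $d_j=(0,t_j,1)$, which will be the intended force direction of contact $j<N$. The motion starts at time $t_0=-N$ from

$$r=p_0+d_0,\qquad \dot r=(6N,\ N^2+4+\sigma,\ 0). \tag{10}$$

The parameter $\sigma\in[0,1/5]$ specifies the push.

### B. Friction cones

**Lemma 2**: *Rational normals with the following properties can be computed in time polynomial in $N$ and the bit length of $\delta$. All tilts are at most $\varphi+\varepsilon$, and the tilt of contact $N$ is less than $\varphi$. In working coordinates, $d_j$ is interior to $K_j$ for $j<N$, and every nonzero force in $K_j$ is a positive multiple of a vector $(c_j,b_j,1)$ with*

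$$|b_j-t_j|\le\delta(1+|c_j|),\qquad c_j\le\delta\ \ (j<N),\qquad c_N\ge\tfrac13. \tag{11}$$

*Proof:* Vectors in this proof are in physical coordinates. Put $c^0=0$ for $j<N$ and $c^0=1/2$ for $j=N$, and let $k=(1-c^0)\gamma^4$. Let $D$ and $\nu$ be the unit vectors along

$$(-k,\ \gamma t_j,\ 1)\qquad\text{and}\qquad\pm(1,0,k),$$

with the minus sign only for $j=N$. They are orthogonal. Set $\mathbf n^*=D\cos\varphi-\nu\sin\varphi$.

Choose a rational $\mathbf n_j$ within angle $\gamma^5/4$ of $D\cos\varphi'-\nu\sin\varphi'$, where $\varphi'=\varphi-\gamma^5/2$. This requires polynomially many bits. Then $D$ is interior to $K_j$, and $\mathbf n_j$ is within angle $\gamma^5$ of $\mathbf n^*$. For $j<N$, (7) maps $D$ to a positive multiple of $d_j$.

The tilt of $D$ is at most $\gamma(N+1)\le\min(\varepsilon,\kappa)$, which gives the first bound on the tilts. For $j=N$, the tilt is at most $\varphi-\arctan(\gamma^4/2)+\gamma^5<\varphi$.

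Now let $F\in K_j$ be a unit vector. Then $F_z\ge\cos(2\varphi+\kappa)\ge\kappa$, and

$$c_j-c^0=\frac{F_x+kF_z}{\gamma^4F_z},\qquad b_j-t_j=\frac{F_y-\gamma t_jF_z}{\gamma F_z}.$$

Within distance $\gamma^5$ of $F$ there is a unit vector $F^*$ with $F^*\cdot\mathbf n^*\ge\cos\varphi$. This inequality can be rewritten as

$$|F^*-D|^2\le-2\mu\,F^*\cdot\nu.$$

It implies $F\cdot\nu\le\gamma^5$, so $\pm(c_j-c^0)\le2\gamma/\kappa=2\delta/5$. This proves the last two bounds in (11).

Since $|F\cdot\nu|\le\gamma^4|c_j-c^0|$, it also implies

$$|F-D|\le\gamma^5+\gamma^2\sqrt{2|c_j-c^0|+2\gamma}\le\gamma^2(1+|c_j-c^0|).$$

The linear form $F_y-\gamma t_jF_z$ vanishes on $D$ and has norm at most 2. Together with $|c_j-c^0|\le|c_j|$, this proves the first bound in (11). □

### C. Hopping motions

Let $r_{ball}$ be the ballistic trajectory from (10). For impulses $\Lambda_j\ge0$, define the auxiliary *hopping motion*

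$$\hat r(t)=r_{ball}(t)+\sum_{j<N}\Lambda_j\,(t-t_j)_+\,d_j. \tag{12}$$

It always has $\hat X(t)=-3t^2$. Define the heights and the lateral misses

$$z_j=\hat z(t_j),\qquad m_j=\hat Y(t_j)-Y_j-t_jz_j.$$

Thus $z_0=1$ and $m_0=0$. For $j<N$, $m_j=0$ means that $\hat r(t_j)=p_j+z_jd_j$, so that the impulse passes through the CoM.

**Lemma 3**: *If $i<j$ and there is no impulse strictly between $t_i$ and $t_j$, then*

$$z_i+z_j=H(i,j)-\frac{m_j-m_i}{j-i},\qquad H(i,j):=5+\sigma+\frac{q_j-q_i}{j-i}-(j-i)^2. \tag{13}$$

*Proof:* The function $\Phi=\dot{\hat Y}-t\dot{\hat z}+\hat z$ does not jump at the impulses, and $\dot\Phi=6t$ in flight. By (10), $\Phi=3t^2-2N^2+5+\sigma$. Moreover,

$$\frac{d}{dt}(\hat Y-t\hat z)=\Phi-2\hat z,\qquad 2\int_{t_i}^{t_j}\hat z\,dt=(j-i)(z_i+z_j)+(j-i)^3.$$

Integrating the first identity from $t_i$ to $t_j$ and inserting (8) gives (13). □

Write $k=3(i-1)$, and call the indices $k,\dots,k+3$ *block $i$*. The values that we need are:

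| Flight | $H-\sigma$ |
|---|---|
| $k\to k+1$ | $2-\frac23w_i$ |
| $k+1\to k+3$ | $2+\frac13w_i$ |
| $k\to k+2$ | $2$ |
| $k+2\to k+3$ | $2$ |
| $k+1\to k+2$ | $8+\frac23w_i$ |
| $N-1\to N$ | $1$ |

For $I\subseteq\{1,\dots,n\}$, the *route of $I$* consists of $0,3,\dots,3n$, the final index $N$, and one inner index of each block. This inner index is $k+1$ if $i\in I$, and $k+2$ otherwise.

Suppose that consecutive heights on this route add up to the corresponding value of $H$. By the table, $z_{k+3}-z_k$ is $w_i$ for $i\in I$ and zero otherwise. Therefore

$$z_{N-1}=1+w(I),\qquad z_N=\sigma-w(I). \tag{14}$$

### D. Recoverable pushes

**Lemma 4**: *If $\sigma=w(I)+\delta$ for some $I$, the state (10) is 0-step capturable.*

*Proof:* Starting from $z_0=1$, define heights on the route of $I$ by $z_i+z_j=H(i,j)$ for consecutive indices. Then $z_N=\delta$, and all other heights lie in $[0.8,1.2]$.

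A flight between two consecutive heights lasts 1 or 2 time units. Since $g=6$, it starts upward and ends downward. These heights are therefore produced by positive impulses at the indices $j<N$ of the route. By Lemma 3, all misses on the route vanish. Also $\hat z\ge\delta$ on $[-N,0]$, and

$$\hat r(0)=(0,0,\delta)=p_N+\delta\,(1,0,1)$$

lies vertically above $p_N$.

We now replace the impulses by finite forces. Change the last impulse to $\Lambda_{N-1}+\rho$. For each $j<N$ on the route, apply

$$f_j=\frac{\Lambda_j}{z_jh}\,(r-p_j)\qquad\text{during }[t_j,t_j+h],$$

with no force at other times. Equation (2) holds exactly.

As $h\to0$, the displacement during a pulse tends to zero and the velocity change tends to $(\Lambda_j/z_j)(r-p_j)$. The motion thus depends continuously on $(\rho,h)$ up to $h=0$. For $(\rho,h)$ near zero it has $z>0$ on $[-N,0]$. It also has $f_j\in K_j$, because $r-p_j$ stays near the interior vector $z_jd_j$ during the pulse.

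It remains to aim the last flight exactly at contact $N$. Let $\pi(X,Y,z)=(X-z,Y)$ be the projection along the vertical. In the last flight,

$$\ell(\rho,h)=\det\big(\pi(r-p_N),\ \pi\dot r\big)$$

is constant in time, and

$$\ell(\rho,0)=\rho\,\det\big(\pi(p_{N-1}-p_N),\ \pi d_{N-1}\big)=\rho\,(3-\delta+Y_{N-1}).$$

By the intermediate value theorem, there are values $\rho(h)\to0$ with $\ell(\rho(h),h)=0$. The limiting horizontal velocity is nonzero, because $\hat Y$ goes from $Y_{N-1}-z_{N-1}>0$ to $0$.

For small $h$, the last flight therefore passes vertically over $p_N$, at a time near $0$ and a height near $\delta$. Lemma 1, applied from time $-1/4$ to contact $N$ alone, completes the recovery. □

### E. Admissible forces

For the converse we must handle arbitrary forces, including the simultaneous use of many contacts. The quantities in the next lemma have the following physical meaning:

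- $\mathcal Z$ is a region that contains the CoM whenever the CoP is very close to contact $N$.
- $B$ is the braking in the $X$ direction per unit of vertical force, up to a small offset.

**Lemma 5**: *There is $M$ with $1\le M\lesssim1$ for which the following holds. Define*

$$\mathcal Z=\{\,z+|Y|\le M(X+3R\eta^2)\,\}.$$

*Let $r\notin\mathcal Z$ and $z>0$. Let forces $f_j\in K_j$ satisfy (2) and have sum $\lambda(c,b,1)$ with $\lambda>0$. Put $B=7R\eta^2-c$. Then:*

*(a) $B>0$, $\ |b|\lesssim1+B$, and $b+Mc\le-\frac12$.*

*(b) If $B\le\eta$, then for some $j<N$,*

$$|b-t_j|+|X-X_j|+|Y-Y_j-t_jz|\lesssim(1+z)\,\eta.$$

*Proof:* Define

$$V=\operatorname{Var}(t_j),\qquad Q=\sum_{j<N}\theta_j|c_j|,\qquad P=\theta_Nc_N\ge\theta_N/3.$$

Since $c\ge P-Q$, we have $\langle|c_j|\rangle=P+Q\le2Q+c$.

By (9), $(X_i-X_j)(t_i-t_j)\ge2(t_i-t_j)^2$ for all $i,j$, so $\operatorname{Cov}(X_j,t_j)\ge2V$. Using (11),

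$$\operatorname{Cov}(X_j,b_j)\ge2V-R\delta(1+2Q+c).$$

For $j<N$ we have $c_j\le2\delta-|c_j|$ and $1\le Y_j\le R$, while $Y_N=0$. Hence

$$\operatorname{Cov}(Y_j,c_j)\le2R\delta-Q-Y_P\,c.$$

The two covariances are equal by (4). As $R\delta\le1/4$, we obtain

$$2V+\tfrac12Q+(Y_P-R\delta)\,c\le3R\delta. \tag{15}$$

In particular,

$$V+Q+P\lesssim\delta+|c|,\qquad |b-\langle t_j\rangle|\le\delta(1+P+Q)\lesssim\delta(1+|c|). \tag{16}$$

Suppose first that $Y_P<\eta^2$. By (9), $\theta_N\ge1-\eta^2$ and $X_P\ge-2R\eta^2$. By (15), $Q\le6R\delta+2\eta^2|c|$. Then $c\ge P-Q$ gives

$$c+2\eta^2|c|\ge\tfrac13(1-\eta^2)-6R\delta,$$

so $c\ge1/4$. By (16), $1+|b|\le Mc$ for a sufficiently large $M\lesssim1$. Now (3) gives

$$z+|Y|\le\eta^2+Mzc=\eta^2+M(X-X_P)\le M(X+3R\eta^2),$$

which contradicts $r\notin\mathcal Z$.

Thus $Y_P\ge\eta^2\ge2R\delta$, and (15) yields $c\le6R\eta^2$. It follows that $B\ge R\eta^2\ge\delta$ and $|c|\le6B$. From (16),

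$$V+\theta_N+|b-\langle t_j\rangle|\lesssim B.$$

Since $-N\le\langle t_j\rangle\le-1+\theta_N$, we have $|b|\lesssim1+B$. For sufficiently large $M\lesssim1$, we also have $b\le-1+MB$. Fix $M$ large enough for both uses. Then

$$b+Mc\le-1+7MR\eta^2\le-\tfrac12,$$

which proves (a).

The $t_j$ are distinct integers, so

$$V=\tfrac12\sum_{i,j}\theta_i\theta_j(t_i-t_j)^2\ge\tfrac12\big(1-\max_j\theta_j\big).$$

If $B\le\eta$, some $j$ therefore has $1-\theta_j\lesssim\eta$. This $j$ is not $N$, because $\theta_N\lesssim\eta$. Each of $X_P-X_j$, $Y_P-Y_j$, $b-t_j$ and $c$ is then $O(\eta)$, and (3) proves (b). □

### F. Unrecoverable pushes

**Lemma 6**: *If an admissible motion from (10) has $\dot r\to0$, then $|\sigma-w(I)|\lesssim\eta$ for some $I$.*

*Proof:* Let $t^*$ be the first time at which $r\in\mathcal Z$, with $t^*=\infty$ if there is none. The initial position is outside $\mathcal Z$.

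*Step 1: bounding the time and the effort.* Before $t^*$, Lemma 5(a) shows that $W=Y+MX$ satisfies

$$\ddot W\le-\tfrac12\lambda-6M.$$

Since $\dot r\to0$, the time $t^*$ is finite. At that time $X\ge-3R\eta^2$ and $W\ge-3MR\eta^2\ge-1$. Put

$$\Delta=t^*+N,\qquad J=\int_{-N}^{t^*}(t^*-s)\,\lambda\,ds.$$

Integrating twice gives

$$\tfrac12J+3M\Delta^2\le1+W(-N)+\dot W(-N)\,\Delta.$$

Hence $\Delta\lesssim1$ and $J\lesssim1$. It follows that $z\le1+J\lesssim1$ on $[-N,t^*]$.

*Step 2: almost no braking is possible.* For $t\le t^*$,

$$X(t)=-3t^2+7R\eta^2\int_{-N}^t(t-s)\lambda\,ds-\int_{-N}^t(t-s)\lambda B\,ds.$$

Evaluating at $t^*$ and using $X(t^*)\ge-3R\eta^2$, we obtain

$$3(t^*)^2+\int_{-N}^{t^*}(t^*-s)\,\lambda B\,ds\lesssim\eta^2. \tag{17}$$

Since $B>0$, this implies $|X(t)+3t^2|\lesssim\eta^2$ on $[-N,t^*]$. Together with $r(t^*)\in\mathcal Z$, it also gives

$$|t^*|+z(t^*)+|Y(t^*)|\lesssim\eta. \tag{18}$$

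*Step 3: the motion is close to a hopping motion.* Call a time before $t^*$ with $\lambda>0$ *bad* if $B>\eta$, and *good* otherwise. By (17) and Lemma 5(a),

$$\int_{\text{bad}}(t^*-s)\,\lambda\,(1+|b|)\,ds\lesssim\eta. \tag{19}$$

At a good time $t$, Lemma 5(b) provides $j<N$ with $|t^2-t_j^2|\lesssim\eta$. Since $t\le t^*\le1/4$ and $t_j\le-1$, we have $|t+t_j|\ge3/4$. Therefore

$$|t-t_j|+|b-t_j|+|Y-Y_j-t_jz|\lesssim\eta. \tag{20}$$

Let $E_j$ be the set of good times within $1/4$ of $t_j$, and set $\Lambda_j=\int_{E_j}\lambda\,dt$. These sets partition the good times, and $t^*-t\ge1/2$ on each of them. Thus $\sum_j\Lambda_j\le2J\lesssim1$.

Consider the hopping motion (12) with these impulses. In the double integrals defining $Y(t)$ and $z(t)$, the bad times contribute $O(\eta)$ by (19). On each $E_j$, replacing both the time of application and $b$ by $t_j$ costs $O(\eta)$ by (20). Hence

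$$|Y-\hat Y|+|z-\hat z|\lesssim\eta\qquad\text{on }[-N,t^*].$$

Moreover, $\hat Y$ and $\hat z$ have Lipschitz constants $O(1)$ on $[-N,1]$.

Let $\mathcal J=\{0,N\}\cup\{j:\Lambda_j>0\}$. If $\Lambda_j>0$, apply (20) and $z>0$ at any time in $E_j$. For $j=N$, apply (18). With $m_0=0$ and $z_0=1$, we get

$$|m_j|\lesssim\eta,\quad z_j\ge-O(\eta)\quad(j\in\mathcal J),\qquad |z_N|\lesssim\eta. \tag{21}$$

*Step 4: identifying the route.* By Lemma 3, consecutive elements $i<j$ of $\mathcal J$ satisfy $z_i+z_j=H(i,j)+O(\eta)$. By (21), this requires $H(i,j)\ge-O(\eta)$.

All $q_j$ lie in $[0,5]$, and $\sigma\le1/5$. Two kinds of flight are therefore excluded:

- A flight with $j-i\ge3$ has $H\le\frac{26}5+\frac53-9<-2$.
- A flight of length 2 that skips a multiple of 3 has $H\le\frac{26}5-2-4=-\frac45$.

So $\mathcal J$ contains $0,3,\dots,3n$ and at least one inner index of each block. If it contained both inner indices of block $i$, the table would give

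$$z_k+z_{k+3}=H(k,k+1)-H(k+1,k+2)+H(k+2,k+3)+O(\eta)=-4+\sigma-\tfrac43w_i+O(\eta).$$

This contradicts (21). Hence $\mathcal J$ is the route of some $I$. The computation of (14), with $2n+1$ errors of size $O(\eta)$, gives $z_N=\sigma-w(I)+O(\eta)$. Since $|z_N|\lesssim\eta$, the lemma follows. □

### G. Lower bounds

*Proof of Theorem 1:* We reduce from Subset Sum, which is NP-complete [11]. Given positive integers $a_1,\dots,a_n$ with sum $A$, and an integer $0\le S\le A$, it asks whether some subset of the $a_i$ sums to $S$.

Set $w_i=a_i/(10A)$ and $\eta=1/(C'AN^C)$. Here $C$ is an absolute integer, and $C'$ is an integer depending only on $\mu$ and $\varepsilon$. Choose them so that $\eta$ is small, and so that $\delta$ and the error in Lemma 6 are both at most $1/(40A)$. Take

$$\sigma=\frac{S}{10A}+\delta.$$

By (7), (8), (10) and Lemma 2, the physical data are rational and computable in polynomial time.

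If some subset sums to $S$, the state is capturable by Lemma 4. Otherwise $|\sigma-w(I)|\ge3/(40A)$ for every $I$, and the state is not capturable by Lemma 6. □

*Proof of Theorem 2:* Use the same construction with $a_i=2^{i-1}$, so that every integer $0\le S\le A=2^n-1$ is a subset sum. The contacts and the initial position do not depend on $\sigma$.

By Lemma 4, the $2^n$ pushes $\sigma=S/(10A)+\delta$ are capturable. Between consecutive ones lies the push $\sigma=(S+\frac12)/(10A)$. It is at distance at least $1/(20A)$ from every $w(I)$, so it is not capturable by Lemma 6. □

**Corollary 1**: *For the contacts of Theorem 2, the capture region is not a union of fewer than $2^n$ convex sets. In any exact description of it as a Boolean combination of polynomial inequalities in the state, the degrees sum to at least $2^n-1$.*

A convex subset of the region contains at most one of the $2^n$ capturable pushes above. Next, consider the $2^n-1$ disjoint closed intervals that join one of these pushes to the following uncapturable one. Each must contain a root of a defining polynomial that is not identically zero on the segment. Both claims follow.

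**Corollary 2**: *Theorem 1 also holds for a point-foot robot with a prescribed sequence of footholds and switching times, where one contact is available at a time and zero force is allowed.*

Make contact $j<N$ available during $[t_j-\frac12,t_j+\frac12)$, and contact $N$ from time $-\frac12$ onward. The recovery of Lemma 4 respects this schedule. Lemma 6 still applies, since the schedule only removes motions.

## V. Discussion

These are worst-case results. The number of contacts grows with $n$, and the reduction uses exponential precision, so we do not claim strong NP-hardness. The terrains are horizontally very small compared with the initial CoM height. The recoveries use short, large forces, and they bring the CoM close to the ground. The model of [3] permits such motions, but hardware would not. Nothing here excludes useful approximate tests such as [8], or exact tests for a fixed small number of contacts.

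The result does not depend on circular friction cones. Lemmas 4–6 use only (11), the condition that $d_j$ is interior to $K_j$ for $j<N$, and the condition that the vertical is interior to $K_N$. They hold for any convex cones with these properties.

Several cases remain open. We have not treated a maximum tilt exactly equal to $\varphi$, friction coefficients $\mu\ge1$, level contacts at different heights, or variable angular momentum. We also do not know whether the problem belongs to NP.

## VI. Conclusion

For the 3D VHIP without force or leg-length limits, supported by point contacts on a horizontal plane with $0<\mu<1$, the friction angle is a sharp threshold. Below it, the ballistic trajectory decides capturability, a fixed CoP suffices, and the recoverable horizontal pushes form a convex set. Arbitrarily little above it, the recoverable pushes on a segment can split into exponentially many pieces, and no exact polynomial-time test exists unless P = NP.
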